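# Smoothly Clipped Absolute Deviation Without Sparsity

Claude

*Autonomous unpublished manuscript*

The smoothly clipped absolute deviation (SCAD) estimator is well understood for sparse regressions. Kim, Choi, and Oh conjectured that, like the LASSO, it remains persistent when the true model is not sparse. In this article we settle the conjecture for least squares. First, we compare the two estimators on each individual problem. With Gaussian noise, for every normalized design with $p$ columns and every mean vector, the risk of SCAD is within a factor $O(\log p)$ of the risk of the best weighted LASSO plus the variance of one parameter. The factor is sharp, and the bound also holds for a solution computed by the concave convex procedure. The reason is that the LASSO can predict well only when the mean has a good sparse approximation. Second, we prove the conjecture for Gaussian covariates with arbitrary correlations. Third, we show that it fails for general bounded covariates. There the global minimizer is not persistent even on the unit $\ell_1$ ball. Each iteration of the concave convex procedure halves the radius on which persistency holds, from about $\sqrt n$ for the LASSO down to $\sqrt{\log n}$ at convergence.

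KEY WORDS: Concave convex procedure; High dimension; LASSO; Persistency; Risk inflation; Smoothly clipped absolute deviation penalty.

## 1. INTRODUCTION

Penalized least squares is often applied to data for which sparsity is doubtful. For the LASSO (Tibshirani 1996), this practice is supported by *persistency*. Without a sparse model or an eigenvalue condition, the LASSO asymptotically predicts as well as the best linear predictor in a growing $\ell_1$ ball (Greenshtein and Ritov 2004). The radius can be nearly $\sqrt n$ (Bartlett, Mendelson, and Neeman 2012). The SCAD estimator (Fan and Li 2001) is justified instead by its oracle property, which concerns sparse models only.

Kim, Choi, and Oh (2008) extended the oracle property to high dimensions and proposed computing SCAD by the concave convex procedure (CCCP). In their simulations SCAD usually beat the LASSO on nonsparse models, but lost when the signal variables were strongly correlated. They closed by conjecturing that SCAD is persistent. Later work identified the oracle estimator with the global minimizer or with the output of an algorithm (Kim and Kwon 2012; Wang, Kim, and Li 2013; Fan, Xue, and Zou 2014). It also bounded the error of stationary points under a side constraint (Loh and Wainwright 2015). These results assume sparsity and eigenvalue conditions. Without eigenvalue conditions, Zhang and Zhang (2012) bounded the prediction loss of global minimizers in sparse models, and Bunea, Tsybakov, and Wegkamp (2007) showed that subset selection attains the worst-case rate of convex aggregation. The actual risk of a well-tuned LASSO can be far below its worst-case rate, however, particularly for correlated designs (Dalalyan, Hebiri, and Lederer 2017). Such bounds therefore do not say how much SCAD can lose to the LASSO on a given problem.

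In this article we answer that question and determine when SCAD is persistent. First, we prove that for every fixed design and every mean vector, SCAD loses at most a factor of order $\log p$ to the LASSO, even if an oracle chooses a separate LASSO penalty for each coefficient. This factor cannot be reduced. The main step is a lower bound on the risk of the LASSO that holds for all designs. Second, we carry the comparison over to new observations when the covariates are Gaussian, and we prove the conjecture in that case. Third, we find the radius of persistency of each CCCP iterate when the covariates are only assumed to be bounded. At convergence, persistency can be achieved if and only if the radius is $o(\sqrt{\log n})$. This failure differs from the one described by Leeb and Pötscher (2008), which concerns the risk multiplied by $n$. Here the excess risk does not tend to 0 for any choice of the regularization parameter.

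Section 2 recalls the definitions, and Section 3 describes the algorithm and a new initial solution. Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in the Appendixes.

## 2. REVIEW OF SCAD AND PERSISTENCY

Let $Y\in R^n$ be the response vector and $\mathbf X=(X_1,\dots,X_p)$ the design matrix. We write $\|\cdot\|$ for the Euclidean norm, $\|\beta\|_0$ for the number of nonzero coefficients, and
$$L=\log(ep).$$
Fix $a>2$. The SCAD penalty is defined by $J_\lambda(0)=0$ and $J_\lambda'(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$ for $u\ge0$. It satisfies
$$\min(\lambda u,\lambda^2)\le J_\lambda(u)\le\min\{\lambda u,(a+1)\lambda^2/2\}.\tag{1}$$
The *SCAD estimator* $\hat\beta$ is any global minimizer of
$$C(\beta)=\frac1{2n}\|Y-\mathbf X\beta\|^2+P(\beta),\qquad P(\beta)=\sum_{j=1}^pJ_\lambda(|\beta_j|).$$

For $w\in(0,\infty)^p$, the *weighted LASSO* $\hat\beta^w$ minimizes $\|Y-\mathbf X\beta\|^2/(2n)+\sum_jw_j|\beta_j|$. Equal weights give the ordinary LASSO. The fitted vector $\mathbf X\hat\beta^w$ is unique, continuous in $w$, and 1-Lipschitz in $Y$.

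We call $w$ *regular* if, for every $e\in R^n$, the columns with $|X_j'e|=nw_j$ are linearly independent. In that case $\hat\beta^w$ itself is unique. For any design, almost every $w$ is regular, because a minimal dependent set of such columns forces $w$ into one of finitely many hyperplanes.

Now suppose that the observations are independent copies of $(\mathbf x,y)$. Put $R(\beta)=E(y-\mathbf x'\beta)^2$ and $R_n(\beta)=\|Y-\mathbf X\beta\|^2/n$. Given radii $b_n\ge1$ and a class of distributions, an estimator $\check\beta$ is *persistent* if
$$\Big\{R(\check\beta)-\min_{\|\beta\|_1\le b_n}R(\beta)\Big\}_+\to0$$
in probability along every sequence of distributions in the class. We take the positive part because $\check\beta$ need not lie in the ball.

## 3. OPTIMIZATION ALGORITHM

Given $\beta^{t-1}$, let $c_j^{t-1}=\operatorname{sign}(\beta_j^{t-1})\{1-J_\lambda'(|\beta_j^{t-1}|)/\lambda\}$. This number lies in $[-1,1]$. It is 0 when $|\beta_j^{t-1}|\le\lambda$ and equals the sign of $\beta_j^{t-1}$ when $|\beta_j^{t-1}|\ge a\lambda$. The CCCP algorithm of Kim et al. (2008) takes $\beta^t$ to be any minimizer of
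$$\frac1{2n}\|Y-\mathbf X\beta\|^2+\lambda\|\beta\|_1-\lambda\beta'c^{t-1}.\tag{2}$$
Both (2) and $C$ are nonnegative and are quadratic on each of finitely many polyhedra, so their minima are attained. The minimizers of (2) are characterized by
$$g^t:=\frac{\mathbf X'(Y-\mathbf X\beta^t)}{n\lambda}=z^t-c^{t-1},\tag{3}$$
where $z_j^t=\operatorname{sign}(\beta_j^t)$ if $\beta_j^t\ne0$, and $|z_j^t|\le1$ otherwise. The values $C(\beta^t)$ are nonincreasing. We write $\beta^\infty$ for any limit point of the iterates.

The recommended initial solution is $\beta^0=0$, for which $\beta^1$ is the LASSO. By (1), the SCAD estimator and all iterates $\beta^t$, $1\le t\le\infty$, from this start satisfy
$$C(\beta)\le\min_{\beta^\circ}\Big\{\frac1{2n}\|Y-\mathbf X\beta^\circ\|^2+\lambda\|\beta^\circ\|_1\Big\}.\tag{4}$$

To compete with a LASSO that has a different penalty level, we need another initial solution. We obtain it by removing most of the small terms of that LASSO fit and enlarging the others.

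Let $\sigma$ be the noise level, and let $\beta$ have $k\ge1$ nonzero coefficients. Let $V$ be the $n\times k$ matrix with columns $\beta_jX_j$ for $\beta_j\neq0$. Let $m$ be the number of singular values of $V$ that exceed $\sigma$, and let $\Pi$ project onto the corresponding left singular vectors. Put $W=(I-\Pi)V$ and $\omega_j=\|W_j\|^2+\sigma^2/k$, and define
$$\mathcal U=\{u\in[0,L]^k:\ \Pi V(u-\mathbf 1)=0,\ \mathbf 1'u=k\},$$
$$\Phi(u)=\|W(u-\mathbf 1)\|^2+2\sum_j\omega_ju_j(L-u_j).$$

**The thinning algorithm**

- Start from $u=\mathbf 1$.
- While more than $2(m+1)$ coordinates of $u$ lie strictly between 0 and $L$:
  1. Find $h$ supported on those coordinates with $\Pi Vh=0$, $\mathbf 1'h=0$, and $\|Wh\|^2<2\sum_j\omega_jh_j^2$.
  2. Move $u$ to the endpoint of the segment $\mathcal U\cap\{u+sh:s\in R\}$ at which $\Phi$ is smaller.
- Return the coefficients $u_j\beta_j$.

The zero vector is returned unchanged. Step 1 is an eigenvector computation. Lemma A.3 shows that it is always possible and that there are at most $k$ passes. We write $\tilde\beta^w$ for the result of thinning $\hat\beta^w$.

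## 4. PERSISTENCY

In this section we first compare SCAD with the LASSO at the design points. We then study prediction at a new point, for Gaussian and for bounded covariates. No result assumes sparsity or an eigenvalue bound.

### 4.1 Comparison of the SCAD and LASSO Estimators

We use the following conditions:

A1. $\mathbf X$ is fixed and $Y=\mu+\epsilon$, where $\mu\in R^n$ is arbitrary and $\epsilon\sim N(0,\sigma^2I)$ with $\sigma>0$.

A2. $\|X_j\|^2\le2n$ for all $j$.

Define the model error and the scaled risk of the weighted LASSO by
$$\mathrm{ME}(\beta)=\|\mathbf X\beta-\mu\|^2/n,\qquad r(w)=nE\{\mathrm{ME}(\hat\beta^w)\}/\sigma^2.$$
The weights may depend on $\mathbf X$ and $\mu$, but not on $\epsilon$. Thus the LASSO has the same risk as least squares in a correct model with $r(w)$ parameters. The first theorem shows that an approximately correct model of about that size always exists.

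**Theorem 1.** Assume A1. For every regular $w$,
$$E\|\tilde\beta^w\|_0\le21\,r(w)+3\qquad\text{and}\qquad E\{\mathrm{ME}(\tilde\beta^w)\}\le\frac{\sigma^2L}n\{34\,r(w)+4\}.$$

Consequently $r(w)+1$ is at least a universal constant times $\min_\beta\{\|\beta\|_0+\|\mathbf X\beta-\mu\|^2/(\sigma^2L)\}$. Earlier lower bounds for the LASSO, such as those of Bellec (2018), are expressed through the compatibility constant or the size of the regularization parameter. This one involves neither, and it leads to our main result.

**Theorem 2.**

(a) Assume A1 and A2, and let $\lambda=\alpha\sigma\sqrt{L/n}$ with $\alpha\ge4$. There is a constant $K$, depending only on $a$ and $\alpha$, such that
$$E\{\mathrm{ME}(\hat\beta)\}\le K\log(ep)\Big[\inf_wE\{\mathrm{ME}(\hat\beta^w)\}+\frac{\sigma^2}n\Big].\tag{5}$$

(b) In the same setting, let $\mathcal W$ be a finite set of regular weights. Start the CCCP from the vector $\tilde\beta^w$, $w\in\mathcal W$, with the smallest value of $C$. Then every $\beta^t$, $0\le t\le\infty$, satisfies (5) with the infimum taken over $\mathcal W$.

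(c) For $n\ge p\ge3$, there are $\mathbf X$ and $\mu$ with $\|X_j\|^2=n$ for which an ordinary LASSO has expected model error at most $9\sigma^2/n$, while
$$\Pr\Big\{\inf_{\lambda>0}\mathrm{ME}(\hat\beta)\ge\frac{\sigma^2\log p}{40(a+1)n}\Big\}\to1\qquad\text{as }p\to\infty.$$

Part (c) shows that the factor $\log p$ is sharp even when both estimators are optimally tuned. No comparable bound holds in the other direction. Zhang, Wainwright, and Jordan (2017) gave problems with two nonzero coefficients on which the ordinary LASSO has risk at least of order $n^{-1/2}$ for every regularization parameter. On such problems (5) is of order $\log p/n$, because the weights can single out the two covariates.

*Remark.* Letting weights tend to 0 or $\infty$ gives least squares on any chosen subset. Against that smaller family, a factor of order $\log p$ is already unavoidable for every estimator (Donoho and Johnstone 1994; Foster and George 1994). Theorem 2 says that competing with all weighted LASSO estimators costs no more. The proof of (a) also covers the penalty $\lambda^2\|\beta\|_0$. It therefore limits the advantage of the LASSO over best subset selection, which Hastie, Tibshirani, and Tibshirani (2020) observed at low signal-to-noise ratios.

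### 4.2 Gaussian Covariates

We now let the design be random and assume the following:

A3. $(\mathbf x,y)$ is a centered nonsingular Gaussian vector whose coordinates have variances at most 1.

Then $y=\mathbf x'\beta^*+\epsilon$, with independent noise of some variance $\sigma^2$. The correlations may be arbitrarily close to singular.

**Theorem 3.** Assume A3.

(a) Let $b_n=o(\sqrt{n/L})$, and choose $\lambda$ with $\lambda b_n\to0$ and $n\lambda^2/L\to\infty$. Then the SCAD estimator is persistent. So are the CCCP iterates from $\beta^0=0$, uniformly over $1\le t\le\infty$.

(b) Let $\sigma$ be fixed and $\lambda$ be as in Theorem 2. Suppose that for some nonrandom weights $w_n$,
$$R(\hat\beta^{w_n})-R(\beta^*)=O_p(\rho_n),\qquad\text{where }1/n\le\rho_n=o(L^{-2}).$$
Then $R(\hat\beta)-R(\beta^*)=O_p(L\rho_n)$.

Part (a) proves the conjecture for Gaussian data. Part (b) does not refer to a ball. Whatever the reason that the LASSO converges at rate $\rho_n$, SCAD converges at rate $L\rho_n$.

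### 4.3 Bounded Covariates

The persistency of the LASSO does not require normality. It holds under the following condition:

A4. $|y|\le1$, $|x_j|\le1$ for all $j$, and $p$ is at most a fixed power of $n$.

Under A4 the two methods behave very differently.

**Theorem 4.** Fix $\eta>0$, let $t=t_n\in\{1,2,\dots,\infty\}$, and start the CCCP from $\beta^0=0$.

(a) Under A4, $\beta^t$ is persistent in each of the following cases:

- $b_n\le2^{-t}n^{1/2-\eta}$ and $\lambda=n^{-\eta/2}/b_n$;
- $b_n=o(\sqrt{\log n})$ and $\lambda=\sqrt{2/\log n}$.

(b) Suppose that $b_n\ge\max\{2^{-t}n^{1/2+\eta},\ \eta\sqrt{\log n}\}$. There are $c>0$ and distributions satisfying A4, with $p=O(\log^2n)$ and all covariate variances in $[1/2,1]$, such that
$$\Pr\Big\{\inf_{\lambda>0}R(\beta^t)\ge\min_{\|\beta\|_1\le b_n}R(\beta)+c\Big\}\to1.\tag{6}$$
Moreover, $\inf_{0<\lambda\le c/b_n}R(\beta^t)\to\infty$ in probability.

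(c) There are distributions satisfying A4, with $p=4$ and all covariate variances in $[1/2,1]$, for which (6) holds with $b_n=1$ and with the SCAD estimator in place of $\beta^t$.

Table 1 summarizes the theorem. Because (6) holds for all $\lambda$ simultaneously, no data-driven choice of $\lambda$ can enlarge these radii.

*Table 1. Critical radius of persistency under A4*

| Estimator | Critical radius |
|---|---|
| LASSO ($t=1$) | $n^{1/2+o(1)}$ |
| CCCP after $t$ iterations | $\max\{2^{-t}n^{1/2+o(1)},\ \sqrt{\log n}\}$ |
| CCCP at convergence | $\sqrt{\log n}$ |
| Global minimizer | Not persistent at radius 1 |

*Remark.* Both terms in the second row come from one deterministic inequality, Lemma D.1. If $\|Y\|^2\le n$, then for any design
$$\|\beta^t\|_1\le(2/\lambda)\min\{2^t,\ 3^{1/(2\lambda^2)}\}.$$
The example in part (b) nearly attains the factor 2 at every iteration. Large coefficients that cancel on the sample then fail to cancel at a rare covariate value. Taking $t=\infty$ and $b_n=\sqrt{\log n}$ shows that the prediction error can diverge for every polynomially small $\lambda$, which is the range used for the oracle property by Kim et al. (2008).

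## 5. CONCLUDING REMARKS

We have shown that nonsparse models give the LASSO at most a logarithmic advantage over SCAD at the design points. For Gaussian covariates, the comparison extends to new observations. For bounded covariates it does not, and the worst-case guarantee weakens as the SCAD objective is minimized more thoroughly. A limit on the number of iterations is a simple safeguard. For example, $\frac14\log_2n$ iterations preserve persistency up to radius $n^{1/4-\eta}$.

Our results have some limits. Theorems 1 and 2 use Gaussian noise, and the tuning uses $\sigma$. Theorem 2(b) concerns the thinned initial solution rather than the zero initial solution. The first term of the radius in Theorem 4 is determined only up to a factor $n^{o(1)}$. Finally, we have not treated generalized linear models or support vector machines.

## APPENDIX A: PROOF OF THEOREM 1

For $S\subset\{1,\dots,p\}$, let $\Pi_S$ project onto the span of $\mu$ and $\{X_j:j\in S\}$. Put
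$$\Xi=\max_S\{\|\Pi_S\epsilon\|^2/\sigma^2-4L|S|\}\ge0.$$
Because $E\exp(\chi_m^2/4)=2^{m/2}$, we have $Ee^{\Xi/4}\le\sqrt2\,(1+\sqrt2e^{-L})^p<e$. Hence $E\Xi\le4$. For all $\beta$,
$$|\epsilon'(\mathbf X\beta-\mu)|\le\sigma\|\mathbf X\beta-\mu\|\,(4L\|\beta\|_0+\Xi)^{1/2}.\tag{A.1}$$
In the rest of this appendix $w$ is regular, $r=r(w)$, and $k=\|\hat\beta^w\|_0$.

**Lemma A.1.** $Ek\le5Lr+1$.

*Proof.* The active columns are linearly independent. The degrees-of-freedom formula for the LASSO (Tibshirani and Taylor 2012), applied to the columns $X_j/w_j$, therefore reads $\sigma^2Ek=E\{\epsilon'(\mathbf X\hat\beta^w-\mu)\}$. By (A.1) and the Cauchy–Schwarz inequality, $(Ek)^2\le r(4L\,Ek+4)$. Hence $Ek\le4Lr+2\sqrt r\le5Lr+1$. ∎

Bellec and Zhang (2021) and Chetverikov, Liao, and Chernozhukov (2021) also used this formula to bound the model size. Lemma A.1 alone would give (5) with $L^2$ in place of $L$. The next two lemmas remove the extra factor. Let $s_1,s_2,\dots$ be the singular values of the matrix $V$ of Section 3, and define
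$$d(\beta)=\sum_i\frac{s_i^2}{\sigma^2+s_i^2},\qquad d(0)=0.$$

**Lemma A.2.** $E\,d(\hat\beta^w)\le4r$.

*Proof.* By rescaling, take $\sigma=1$. As in Lee, Sun, Sun, and Taylor (2016), condition on the active set $S\neq\emptyset$ and its signs. Let $Z$ consist of the signed active columns, put $H=Z'Z$, and let $b$ be the vector of absolute values of the active coefficients. The optimality conditions give
$$b=H^{-1}(Z'Y-nw_S),\qquad Y-Zb=(I-ZH^{-1}Z')Y+nZH^{-1}w_S.$$
The conditioning event says that the first expression is positive and that the second satisfies the constraints for the inactive columns. The two expressions are independent. Thus $b$ has conditional density proportional to $e^{-U}$ on $(0,\infty)^k$, where $U$ is a quadratic function with Hessian $H$. In this proof $E$ refers to that density.

*Step 1: Integration by parts.* Let $u(b)$ be a smooth vector field such that $u_j=0$ whenever $b_j=0$. Put $\delta(u)=u'\nabla U-\operatorname{div}u$. All functions below have derivatives of polynomial growth, so there are no boundary terms, and
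$$E\{\phi\,\delta(u)\}=E(u'\nabla\phi).\tag{A.2}$$
The field $v_j=\sum_lu_l\partial_lu_j$ also has $v_j=0$ whenever $b_j=0$. Hence
$$E(v'\nabla U)=E\operatorname{div}v=E\Big\{\sum_{j,l}\partial_ju_l\,\partial_lu_j+u'\nabla\operatorname{div}u\Big\}.$$
Also $u'\nabla\delta(u)=u'Hu+v'\nabla U-u'\nabla\operatorname{div}u$. Taking $\phi=\delta(u)$ in (A.2) gives
$$E\,\delta(u)^2=E\Big\{u'Hu+\sum_{j,l}\partial_ju_l\,\partial_lu_j\Big\}.\tag{A.3}$$
This is a version on the orthant of the second-order Stein formula (Bellec and Zhang 2021).

*Step 2: Choice of the fields.* Let $D=\operatorname{diag}(b)$, $G=(I+DHD)^{-1}$, and
$$A=DGD=(H+D^{-2})^{-1}.$$
Thus $A$ is the inverse Hessian of $U$ plus a logarithmic barrier, as in interior point methods. The first expression shows that $A$ is smooth on $R^k$, has derivatives of polynomial growth, and has $j$th row 0 when $b_j=0$. Since $V'V=DHD$,
$$d:=d(\hat\beta^w)=\operatorname{tr}(I-G)=\operatorname{tr}(AH).$$
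Let $\mathbf z_i'$ be the $i$th row of $Z$. Apply (A.2) with $u^i=A\mathbf z_i$ and $\phi=(Zb-\mu)_i$, and sum over $i$. By the Cauchy–Schwarz inequality,
$$(Ed)^2\le E\|Zb-\mu\|^2\;\sum_iE\,\delta(u^i)^2.\tag{A.4}$$

*Step 3: Bounding the last sum.* First, $\sum_i(u^i)'Hu^i=\operatorname{tr}(AHAH)=\operatorname{tr}\{(I-G)^2\}$.

Next, differentiating the inverse gives $\partial_ju_l^i=2b_j^{-3}A_{lj}u_j^i$. Moreover $\sum_iu^i(u^i)'=AHA=D(G-G^2)D$. Therefore
$$\sum_i\sum_{j,l}\partial_ju_l^i\,\partial_lu_j^i=4\sum_{j,l}G_{jl}^2\,(G-G^2)_{jl}\le4\operatorname{tr}(G-G^2),$$
where $G_{jl}^2$ denotes the square of the entry $G_{jl}$. The inequality holds because $G-G^2$ is positive semidefinite, and the matrix of squared entries is a principal submatrix of $G\otimes G$, whose eigenvalues are at most 1.

By (A.3),
$$\sum_iE\,\delta(u^i)^2\le E\operatorname{tr}\{(I-G)(I+3G)\}\le4Ed.$$
Now (A.4) gives $Ed\le4E\|Zb-\mu\|^2$. Averaging over the active sets and signs proves the lemma. ∎

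The thinning algorithm is a form of iterated rounding (Beck and Fiala 1981; Bansal 2019). We analyze it directly.

**Lemma A.3.** Let $\beta$ have $k$ nonzero coefficients. The thinning algorithm stops after at most $k$ passes, and its output satisfies
$$\|\tilde\beta\|_0\le k/L+4d(\beta)+2,\qquad\|\mathbf X(\tilde\beta-\beta)\|^2\le2L\sigma^2\{2d(\beta)+1\}.$$

*Proof.* Assume that $k\ge1$, and write $d=d(\beta)$. Each $s_i>\sigma$ contributes at least $1/2$ to $d$, and each other $s_i$ contributes at least $s_i^2/(2\sigma^2)$. Thus $m\le2d$ and $\sum_j\omega_j\le\sigma^2(2d+1)$.

Suppose that $f>2(m+1)$ coordinates lie strictly between 0 and $L$. The Gram matrix of the corresponding vectors $W_j/\sqrt{\omega_j}$ has trace at most $f$, so at least $f/2$ of its eigenvalues are below 2. Hence the strict inequality in step 1 holds for all nonzero $h$ in a subspace of dimension at least $f/2>m+1$. The two equations in step 1 impose at most $m+1$ linear constraints, so a suitable $h$ exists.

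The function $\Phi$ is concave in the direction $h$. Step 2 therefore does not increase $\Phi$, and it fixes at least one more coordinate at 0 or $L$.

At the end, at most $k/L$ coordinates equal $L$, because $\mathbf 1'u=k$. At most $2(m+1)$ others are nonzero. Finally,
$$\|V(u-\mathbf 1)\|^2=\|W(u-\mathbf 1)\|^2\le\Phi(u)\le\Phi(\mathbf 1)\le2L\sum_j\omega_j.\qquad∎$$

The three lemmas give $E\|\tilde\beta^w\|_0\le(5r+1)+16r+2$ and
$$E\|\mathbf X\tilde\beta^w-\mu\|^2\le2\sigma^2r+4L\sigma^2(8r+1).$$
Since $L\ge1$, Theorem 1 follows.

## APPENDIX B: PROOF OF THEOREM 2

We use Maurey's randomization (Pisier 1981). Given $\beta$ and $0<h\le1$, form $\bar\beta$ as follows. Keep each coordinate with $|\beta_j|\ge h\lambda$. Independently replace each other coordinate by $h\lambda\operatorname{sign}(\beta_j)$ with probability $|\beta_j|/(h\lambda)$, and by 0 otherwise. Write $\bar E$ for expectation over this choice. By (1),
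$$\bar E\bar\beta=\beta,\qquad\bar E\|\bar\beta\|_0\le\frac{P(\beta)}{h\lambda^2},\qquad\sum_j\operatorname{var}(\bar\beta_j)\le hP(\beta).\tag{B.1}$$

*Parts (a) and (b).* Put $\mathcal E(\beta)=\mathrm{ME}(\beta)+2P(\beta)$ and $\xi=\sigma^2\Xi/n$, and take $h=1$. By A2 and (B.1), $\bar E\,\mathrm{ME}(\bar\beta)\le\mathcal E(\beta)$. Also
$$4\sigma^2L\,\bar E\|\bar\beta\|_0/n\le4P(\beta)/\alpha^2\le\mathcal E(\beta)/8.$$
Apply (A.1) to $\bar\beta$, average, and use the Cauchy–Schwarz inequality. For all $\beta$ we obtain
$$\frac{|\epsilon'(\mathbf X\beta-\mu)|}n\le\mathcal E(\beta)^{1/2}\Big\{\frac{\mathcal E(\beta)}8+\xi\Big\}^{1/2}\le\frac38\mathcal E(\beta)+\xi.$$
Since $C(\beta)=\|\epsilon\|^2/(2n)+\mathcal E(\beta)/2-\epsilon'(\mathbf X\beta-\mu)/n$, it follows that
$$C(\beta)\le C(\beta^\circ)\quad\text{implies}\quad\mathcal E(\beta)\le7\mathcal E(\beta^\circ)+16\xi.$$
This holds for all pairs simultaneously, so we may take $\beta^\circ=\tilde\beta^w$. By (1), $2P(\tilde\beta^w)\le(a+1)\lambda^2\|\tilde\beta^w\|_0$. Theorem 1 then shows that any estimator $\check\beta$ with $C(\check\beta)\le C(\tilde\beta^w)$ satisfies
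$$E\,\mathcal E(\check\beta)\le K\sigma^2L\{r(w)+1\}/n.\tag{B.2}$$
This proves (b), because the CCCP does not increase $C$. It also proves (a), because the regular weights are dense and $r(w)$ is continuous by dominated convergence.

*Part (c).* Take $\sigma=1$, and let $e_1,\dots,e_n$ be the standard basis. Put $X_j=\sqrt n\,U_j$, where
$$U_1=e_1,\qquad U_2=e_2,\qquad U_j=(1-p^{-2})^{1/2}e_2+p^{-1}e_j\quad(3\le j\le p).$$
Let $\mu=\nu e_1$ with $\nu>0$ and $\nu^2=\log p/\{40(a+1)\}$. In terms of $\theta=\sqrt n\beta$ and $\tau=\sqrt n\lambda$,
$$nC=\|Y-U\theta\|^2/2+\sum_jJ_\tau(|\theta_j|).$$
The first coefficient separates from the others, for both SCAD and the LASSO.

Consider the LASSO with $\tau=1$. Its residuals in coordinates 1 and 2 are at most 1 in absolute value, so each of these coordinates contributes at most 4 to $E\|U\theta-\mu\|^2$. Comparison with zero gives $\sum_{j\ge2}|\theta_j|\le\sum_{j=2}^p\epsilon_j^2/2$. Hence the remaining coordinates contribute at most $E(\chi_{p-1}^2)^2/(4p^2)\le1/4$. The total is less than 9.

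With probability tending to 1, $|\epsilon_1|\le\nu$ and $\epsilon_j^2\ge\log p$ for some $3\le j\le p$. Consider SCAD on this event.

If $\tau\ge2\nu$, then $|Y_1|\le\tau$. The univariate problem is strictly convex because $a>2$, so $\theta_1=0$. The squared error is at least $\nu^2$.

If $\tau<2\nu$, then the squared residual in coordinate $j$ is at most $(\log p)/4$. Otherwise we could remove that residual by changing only $\theta_2$ and $\theta_j$. This would lower the loss by more than $(\log p)/8$ and raise the penalty by at most $(a+1)\tau^2\le(\log p)/10$. Thus the squared fitted value in coordinate $j$ is at least $(\log p)/4\ge\nu^2$, while $\mu_j=0$. This proves (c).

## APPENDIX C: PROOF OF THEOREM 3

In both parts $L=o(n)$, so A2 holds with probability tending to 1. For a linear function $f$ of $(\mathbf x,y)$, let $\|f\|_n$ and $\|f\|_*$ be its empirical and population $L_2$ norms. Let $x_0=y$ in part (a) and $x_0=\mathbf x'\beta^*$ in part (b).

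An $n\times m$ standard Gaussian matrix maps all unit vectors to vectors with length in $\sqrt n\pm(\sqrt m+u)$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek 2001, thm. II.13). Take $u=(2L|S|)^{1/2}+n^{1/4}$ and sum over $S$. With probability tending to 1, for all $k$ and all $f$ in the span of $x_0$ and at most $k$ covariates,
$$\big|\,\|f\|_n-\|f\|_*\big|\le\Delta_k\|f\|_*,\qquad\Delta_k=3\{(k+1)L/n\}^{1/2}+n^{-1/4}.\tag{C.1}$$
Under A2, (B.1) and Markov's inequality show that for each $\beta$ and $h$ there is a $\bar\beta$ with
$$\|\bar\beta\|_0\le\frac{4P(\beta)}{h\lambda^2},\qquad\|\mathbf x'(\bar\beta-\beta)\|_n^2\le8hP(\beta),\qquad\|\mathbf x'(\bar\beta-\beta)\|_*^2\le4hP(\beta).\tag{C.2}$$

*Part (a).* Let $\beta^\circ$ minimize $R$ over the ball, so that $R(\beta^\circ)\le1$. Every $\beta$ satisfying (4) has
$$R_n(\beta)\le R_n(\beta^\circ)+2\lambda b_n=R(\beta^\circ)+o_p(1).\tag{C.3}$$
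With probability tending to 1, every such $\beta$ also has $P(\beta)\le C(0)\le1$. Use (C.2) with $h=\{L/(n\lambda^2)\}^{1/2}\to0$. Then $\|\bar\beta\|_0L/n\le4h$. Applying (C.1) to $y-\mathbf x'\bar\beta$ gives
$$R(\beta)^{1/2}\le\{1+o(1)\}R_n(\beta)^{1/2}+o(1),$$
uniformly over these $\beta$. Together with (C.3), this proves (a).

*Part (b).* The design has a density. So, almost surely, any $n$ or fewer columns are independent, and any $n+1$ equations $\pm X_j'e=nw_{n,j}$ with distinct $j$ are inconsistent. Thus $w_n$ is regular. Let $r$ be its scaled risk given $\mathbf X$, with $\mu=\mathbf X\beta^*$. We claim that $r=O_p(n\rho_n)$.

Fix $\gamma>0$. By hypothesis and Markov's inequality, there is a $K_1$ such that, outside a set of designs of probability $\gamma$, the event
$$R(\hat\beta^{w_n})-R(\beta^*)\le K_1\rho_n$$
has conditional probability at least $3/4$. Each of the events
$$k:=\|\hat\beta^{w_n}\|_0\le4(5Lr+1),\qquad\|\mathbf X\hat\beta^{w_n}-\mu\|\ge\sigma(\sqrt r-3)$$
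also has conditional probability at least $3/4$. The first follows from Lemma A.1. The second follows from Chebyshev's inequality, because the norm is 1-Lipschitz in $\epsilon$ and so has variance at most $\sigma^2$.

The three events therefore intersect. If the design also satisfies (C.1), then evaluating at a point of the intersection gives
$$\sigma^2(\sqrt r-3)_+^2\le n(1+\Delta_k)^2K_1\rho_n\le K_2(n+L^2r)\rho_n$$
for a constant $K_2$. Since $L^2\rho_n\to0$ and $n\rho_n\ge1$, the claim follows.

By (B.2), $\mathcal E(\hat\beta)=O_p(L\rho_n)=o_p(1)$. Apply (C.2) to $\hat\beta$ with $h=1$. Then $\|\bar\beta\|_0L/n\le4P(\hat\beta)/(\alpha\sigma)^2=o_p(1)$. Applying (C.1) to $\mathbf x'(\bar\beta-\beta^*)$ and using the triangle inequality, we conclude that
$$R(\hat\beta)-R(\beta^*)=\|\mathbf x'(\hat\beta-\beta^*)\|_*^2=O_p\{\mathcal E(\hat\beta)\}=O_p(L\rho_n).$$

## APPENDIX D: PROOF OF THEOREM 4

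### D.1 Proof of Part (a)

**Lemma D.1.** If $\|Y\|^2\le n$ and $\beta^0=0$, then $\|\beta^t\|_1\le(2/\lambda)\min\{2^t,3^{1/(2\lambda^2)}\}$.

*Proof.* It suffices to consider finite $t\ge1$. Write $\beta=\beta^t$. For every $s$ we have $C(\beta^s)\le C(0)\le1/2$. Hence $\|Y-\mathbf X\beta^s\|\le\sqrt n$ and $\|\mathbf X\beta\|\le2\sqrt n$, so that
$$\beta'g^s\le2/\lambda\qquad(1\le s\le t).\tag{D.1}$$

For the first bound, let $D_s=\|\beta\|_1-\beta'c^s$. For $s\ge1$ we have
$$|\beta_j|-\beta_jz_j^s\le2(|\beta_j|-\beta_jc_j^s).$$
Indeed, if $\beta_jc_j^s>0$, then $z_j^s=\operatorname{sign}(\beta_j)$ and the left side is 0. Otherwise the right side is at least $2|\beta_j|$. By (3) and (D.1),
$$D_{s-1}=(\|\beta\|_1-\beta'z^s)+\beta'g^s\le2D_s+2/\lambda.$$
For $s=t$ the term in parentheses is 0, so $D_{t-1}\le2/\lambda$. Hence $\|\beta\|_1=D_0\le2^{t+1}/\lambda$.

For the second bound, let $B=\{j:|\beta_j|>\lambda\}$. Since $P(\beta)\le1/2$, we have $|B|\le1/(2\lambda^2)$ and $\sum_{j\notin B}|\beta_j|\le1/(2\lambda)$. Since $|g_j^s|\le2$, (D.1) gives $\sum_{j\in B}\beta_jg_j^s\le3/\lambda$.

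For $j\in B$, let $\tau_j$ be the first time from which the $j$th coefficient keeps the sign of $\beta_j$ through time $t$. By (3),
$$\beta_jg_j^s\ge\begin{cases}-2|\beta_j|&\text{if }s<\tau_j,\\ |\beta_j|&\text{if }s=\tau_j,\\ 0&\text{if }\tau_j<s\le t.\end{cases}$$
List the distinct values of $\tau_j$ in decreasing order. Let $M_i$ be the sum of $|\beta_j|$ over those $j$ whose $\tau_j$ is among the first $i$ values, with $M_0=0$. Taking $s$ to be the $i$th value gives
$$(M_i-M_{i-1})-2M_{i-1}\le3/\lambda.$$
Thus $M_i\le3(3^i-1)/(2\lambda)$, and $\|\beta\|_1\le2\cdot3^{|B|}/\lambda$. ∎

We use theorem 1 of Srebro, Sridharan, and Tewari (2010), specialized to the squared loss and an $\ell_1$ ball. Under A4, for $B\ge1$ and with probability at least $1-1/n$, every $\beta$ with $\|\beta\|_1\le B$ satisfies
$$R(\beta)\le R_n(\beta)+K_0\big[\{R_n(\beta)\Delta\}^{1/2}+\Delta\big],\qquad\Delta=B^2L\log^3n/n,$$
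where $K_0$ is universal.

By Lemma D.1 we may take $B=2n^{1/2-\eta/2}$ in the first case of (a), and $B=n^{1/3}$ in the second case for large $n$. In both cases $\Delta\to0$ and $\lambda b_n\to0$. Also, (C.3) remains valid, because $\operatorname{var}\{R_n(\beta^\circ)\}\le(1+b_n)^2/n\to0$. This proves (a).

### D.2 Proof of Part (b)

We may assume that $\eta\le1/2$. Write $b=\min(b_n,n)$. This radius still satisfies the hypothesis for large $n$, and it suffices to prove the result for $b$.

*Constants.* Choose $0<\zeta\le1/10$ so small that $\rho=2-7\zeta$ satisfies $\log_2(2/\rho)\le\eta/16$. Let $T$ be the power of 4 in $[\log_2n,4\log_2n)$. For a small constant $\gamma\in(0,1)$ and $l\ge1$, put
$$\theta=\frac\gamma{\sqrt T},\qquad\lambda_l=\frac{\gamma^2}b(1+\zeta)^{1-l},\qquad m_l=\frac1{32l^2},\qquad\delta_l=\frac{2(1+2\zeta)\lambda_l}{m_l\theta}.$$
Let $N=O(\log n)$ be the first integer with $\lambda_{N+1}\le n^{-3}$.

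For a constant $K_\zeta$ depending only on $\zeta$, we have $\delta_l\le K_\zeta\gamma\sqrt T/b$ for all $l$. Also $T\le6b^2/\eta^2$. We can therefore fix $\gamma$ so small that
$$\delta_l\le\frac12\qquad\text{and}\qquad\frac{\zeta\theta}{\delta_l}\ge\frac{\zeta b}{K_\zeta T}\ge a\lambda_1\qquad\text{for all }l.\tag{D.2}$$

*The distribution.* The covariates come in pairs $(x_{j+},x_{j-})$. The pairs are indexed by $\mathsf A$, $\mathsf B$, and $(l,i)$ for $l\le N$ and $i\le T$.

With probability $1/2$, we set $y=0$ and let $x_{j+}=x_{j-}$ be random signs, independent over $j$. The remaining probability is placed on the atoms listed below. On each atom $x_{j\pm}=\pm v_j/2$, and every $v_j$ not mentioned is 0.

1. One atom of probability $1/8$ has $y=1$ and $v_{\mathsf A}=n^{-2}$.
2. One atom of probability $1/8$ has $y=\gamma$ and $v_{\mathsf B}=2\gamma/b$.
3. For each $l\le N$, *chain* $l$ consists of $T$ atoms, each of probability $m_l/T$, with $y=\gamma$ and
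$$v_{(l,i)}=\delta_l(e_i-\rho e_{i-1}),\qquad i=1,\dots,T.$$
Here $e_0=0$, and $e_1,\dots,e_T$ are the columns of a Hadamard matrix with row sums $\sqrt T$, viewed as functions on these atoms. Such a matrix is a Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1'-2I$. On the chain, $y=\theta\sum_ie_i$.
4. For each $j\in\{\mathsf A,(1,1),\dots,(N,1)\}$, a *rare* atom of probability $n^{-1-\eta}$ has $y=0$ and $v_j=1$.
5. The rest of the probability is placed at $(\mathbf x,y)=(0,0)$.

Then A4 holds, $p=O(\log^2n)$, and all covariate variances lie in $[1/2,1]$. Unobserved rare atoms are a standard device in distribution-free lower bounds (see, e.g., Mourtada, Vaškevičius, and Zhivotovskiy 2021). The chains are what force the CCCP to produce large coefficients.

With probability tending to 1, the following three events occur:

- No rare atom is observed.
- The frequency of every atom of types 1–3 is within a factor $1\pm n^{-1/3}$ of its probability.
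- The observed matrix of random signs has full column rank.

The first follows from a union bound. The other two follow from Chebyshev's inequality, applied to the frequencies and to the entries of the Gram matrix of the signs. We work on these events, which do not depend on $\lambda$.

*Reduction to the variables $v_j$.* The matrix $\mathbf X$ has full column rank, so (2) has a unique minimizer. The map that sends every pair $(\beta_{j+},\beta_{j-})$ to $(-\beta_{j-},-\beta_{j+})$ preserves the loss and the $\ell_1$ norm. By uniqueness and induction, every iterate has the form $\beta_{j\pm}=\pm\beta_j$.

For such vectors the prediction is 0 on the random signs and $f=\sum_j\beta_jv_j$ on the atoms. Extend the functions $v_j$ and $e_i$ by 0, and write $\langle\cdot,\cdot\rangle_n$ for the empirical inner product. Then (3) becomes
$$\langle v_j,y-f\rangle_n=2\lambda(z_j-c_j),\tag{D.3}$$
where $c$ comes from the preceding iterate. These conditions separate over $\mathsf A$, $\mathsf B$, and the chains. We consider three ranges of $\lambda$.

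*Case 1: $\lambda>\lambda_1$.* By (D.3), $\beta_{\mathsf A}=\beta_{\mathsf B}=0$ at every iteration. Hence $R(\beta^t)\ge1/8+\gamma^2/8$. The vector whose only nonzero entries are $\beta_{\mathsf B\pm}=\pm b/2$ lies in the ball, and its prediction error is
$$1/8+\gamma^2\sum_lm_l\le1/8+\gamma^2/16.$$

*Case 2: $\lambda\le n^{-3}$.* The right side of (D.3) is at most $4n^{-3}$. This forces $1-n^{-2}\beta_{\mathsf A}\le O(1/n)$, so $\beta_{\mathsf A}\ge n^2/2$ at every iteration $t\geq1$. The rare atom for $\mathsf A$ gives $R(\beta^t)\ge n^{3-\eta}/4$.

*Case 3: $\lambda_{l+1}<\lambda\le\lambda_l$ for some $l\le N$.* We study chain $l$ and drop the index $l$. We claim that for $1\le s\le T$,
$$\beta_i^s\ge\rho^{s-i}\zeta\theta/\delta\quad(i\le s),\qquad\beta_i^s=0\quad(i>s).\tag{D.4}$$
We use induction on $s$, the statement being trivial for $s=0$. By (D.2) and the induction hypothesis, at iteration $s$ we have $c_i=1$ for $i<s$ and $c_i=0$ for $i\ge s$.

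For $f=\sum_{i\le s}f_ie_i$, define $q_i=\delta\langle e_i,y-f\rangle_n/(2\lambda)$, with $q_0=0$. Then (D.3) reads
$$q_i-\rho q_{i-1}=z_i-c_i.\tag{D.5}$$
The empirical Gram matrix of $e_1,\dots,e_T$ is $m(I+\Gamma)$, where $\Gamma$ has operator norm at most $n^{-1/3}$. So there is a unique such $f$ with $q_1=\dots=q_{s-1}=0$ and $q_s=1$. Put
$$\kappa=\frac{\delta m\theta}{2\lambda}\in[1+2\zeta,\ (1+2\zeta)(1+\zeta)].$$
With $f_i=0$ for $i>s$, the vector $(q_i)$ equals $\kappa(I+\Gamma)$ applied to the vector $(1-f_i/\theta)$. The latter has norm $O(\sqrt T)$, because its first $s$ entries solve a well-conditioned linear system. Hence $q_i=\kappa(1-f_i/\theta)+o(1)$, uniformly in $i$, $s$, $l$, and $\lambda$. For large $n$ it follows that
$$f_i\ge\zeta\theta\quad(i\le s),\qquad q_i\in[1+\zeta,\ 1+4\zeta]\quad(i>s).$$

The coefficients that produce $f$ are given by $\beta_i=0$ for $i>s$ and $\beta_i=f_i/\delta+\rho\beta_{i+1}$ for $i\le s$. They satisfy (D.4). It remains to check (D.5).

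- For $i<s$, both sides are 0.
- For $i=s$, both sides are 1.
- For $i>s$, the left side is at most $1+4\zeta-\rho<1$ and at least $1+\zeta-\rho(1+4\zeta)=-1+28\zeta^2$. It is therefore an admissible value of $z_i$.

These coefficients are thus the unique iterate, which proves (D.4).

After iteration $T$ all $c_i$ equal 1. The exact fit $f=y$ then satisfies (D.5), and its coefficients obey (D.4) with $s=T$. It is the iterate from then on.

Let $s=\min(t,T)$. Our choices give $(\rho/2)^s\ge n^{-\eta/4}$ and $2^sb\ge n^{1/2+\eta}$. By (D.2) and (D.4),
$$\beta_{(l,1)}^t\ge\frac{\zeta\,n^{1/2+3\eta/4}}{2K_\zeta T}.$$
The rare atom for $(l,1)$ shows that $R(\beta^t)$ is at least a constant times $n^{\eta/2}/\log^2n$.

The three cases cover all $\lambda>0$, and they prove (b) with $c=\gamma^2/16$.

### D.3 Proof of Part (c)

Use the same distribution with $N=0$, $b=1$, $\eta=1/2$, and $\gamma^2=1/\{80(a+1)\}$. Then $p=4$, and the minimum of $R$ over the unit ball is at most $1/8$. We work on the same events as before.

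Let $\hat\beta$ be a global minimizer for any $\lambda$, and let $\varphi$ be its prediction on the atom of type 1. Its prediction on the rare atom is $n^2\varphi$. If $|\varphi|>1/n$, then $R(\hat\beta)\ge n^{1/2}$.

Suppose instead that $|\varphi|\le1/n$. Then
$$C(\hat\beta)\ge1/16-o(1)+P(\hat\beta).$$
Some coefficient vector fits the sample exactly, so $C(\hat\beta)\le2(a+1)\lambda^2$ by (1). For large $n$ this gives $\lambda^2\ge1/\{40(a+1)\}=2\gamma^2$. Also $C(\hat\beta)\le C(0)=(1+\gamma^2)/16+o(1)$, so $P(\hat\beta)\le\gamma^2<\lambda^2$.

By (1), every coefficient is smaller than $\lambda$ in absolute value, and $\|\hat\beta\|_1\le\gamma^2/\lambda\le1/2$. The prediction on the atom of type 2 is therefore at most $\gamma/2$. Hence
$$R(\hat\beta)\ge(1-1/n)^2/8+\gamma^2/32,$$
which proves (c).
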